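\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Mc}{\mathsf{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\COST}{\mathrm{COST}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Smooth Bounds for Differentially Private Clustering in High Dimension:\\ The Optimal Trade-off and Near Instance-Optimality}
\author{Claude}
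\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peter, Tsfadia and Ullman proved that a differentially private (DP) $\lambda$-approximation for $k$-means in $\R^d$ has additive error $\tilde\Omega(k\sqrt{d/\lambda})$ unless $k$ is very large, and noted that no algorithm matches this bound when $\lambda$ grows. We determine the trade-off, and we extend smooth bounds of this kind to datasets of arbitrary geometry. Our results concern $n$ points in the unit ball, for large $n$, $\eps\le1$, $d\le 2^n$ and $e^{-c_0d}\le\delta\le n^{-2}$, where $c_0$ is a small constant. Let $L=\ln(1/\delta)$.
\begin{enumerate}
\item For fixed $z\ge1$, $2\le k\le n$, and every $\lambda$ above a constant that depends on $z$, the optimal additive error of an $(\eps,\delta)$-DP $\lambda$-approximation for $(k,z)$-clustering is
\[
\Theta\Big(\min\Big\{n,\ \frac k\eps\Big(L+\frac{\sqrt{dL}}{\lambda^{1/z}}\Big)\Big\}\Big).
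\]
No logarithmic factors are hidden. One polynomial-time algorithm attains the bound for all these $\lambda$ at once.
\item We assign to each data point a \emph{resolution}, which is an explicit function of the pairwise distances. Our algorithm locates every point to within a constant times its resolution.
\item Conversely, every dataset has a random copy, with nearly the same geometry above the scale of $O(L/\eps)$ nearest neighbors, that is hard for all algorithms whose $\eps$ is smaller by a constant factor. On this copy they cannot beat the resolution by more than $O(\sqrt{\log n})$ at any point, up to an exponentially small additive term.
\end{enumerate}
Both lower bounds follow from a fingerprinting lemma for correlated Gaussian data. The algorithm pools local averages, with weights inversely proportional to their sensitivities, before it adds noise.
\end{abstract}

\section{Introduction}

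Under differential privacy (DP) \cite{DMNS06}, locating a cloud of points in $\R^d$ to within its diameter takes about $\sqrt d$ points \cite{BUV14}. Peter, Tsfadia and Ullman \cite{PTU24} made this bound \emph{smooth}: locating the cloud to within $\lambda$ times its diameter takes $\tilde\Omega(\sqrt d/\lambda)$ points. This is tight for averaging, and it yields lower bounds for other tasks. We ask how far such bounds can be pushed for clustering.

\paragraph{DP Clustering.} A private clustering algorithm has a multiplicative error $\lambda$ and an additive error $\xi$. For $k$-means, \cite{PTU24} obtain $\xi=\tilde\Omega(k\sqrt{d/\lambda})$, which is attained for constant $\lambda$. They point out that a matching algorithm is missing for larger $\lambda$. It was therefore open whether a worse approximation ratio really buys a smaller additive error at this rate, or whether the lower bound can be raised.

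\paragraph{Beyond the Diameter.} The bounds of \cite{PTU24} describe a cluster by two numbers, its size and its diameter. A dataset may also have structure at many scales, and a different structure in each region. The strongest form of a smooth lower bound would take all the pairwise distances and say how well each point can be located. We give such a bound together with an algorithm that nearly matches it. The same two tools determine the trade-off between $\lambda$ and $\xi$ up to constant factors.

\subsection{Our Results}

Datasets consist of $n$ points in the Euclidean unit ball $\cB_d$. \textbf{All our results assume that}
\begin{equation}\label{eq:range}
n\ge n_0,\qquad 0<\eps\le1,\qquad d\le2^n,\qquad e^{-c_0d}\le\delta\le n^{-2},
\end{equation}
where $n_0$ is a large absolute constant and $c_0>0$ is a small one. We write
\[
L:=\ln(1/\delta),\qquad D:=\sqrt{d/L}.
\]

\subsubsection{Main Results}

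For a dataset $X$, let $N(x,s)$ be the multiset of its points at distance at most $s$ from $x$.

\begin{definition}[Resolution]\label{def:res}
Let $X\in(\cB_d)^n$ and $g\in[n]$. The \emph{local radius} $r(x)$ of $x\in X$ is the least $s\ge2^{-n}$ with $|N(x,s)|\ge g$. The \emph{resolution} $\rho(x)$ is the least $s\ge r(x)$ with
\[
\sum_{y\in N(x,s)}\frac{s}{r(y)}\ \ge\ gD,
\]
or $2$ if this value exceeds $2$.
\end{definition}

We will take $g=\Theta(L/\eps)$, so that $gD=\Theta(\sqrt{dL}/\eps)$ is the usual sample complexity of averaging. In words, at scale $s$ a point $y$ is worth $s/r(y)$ samples. The floor $2^{-n}$ only keeps the number of scales finite.

\begin{theorem}[Our upper bound]\label{thm:upper}
There is a constant $C$ such that, under \eqref{eq:range} and for every integer $g$ with $CL/\eps\le g\le n$, there is a polynomial-time $(\eps,\delta)$-DP algorithm with the following guarantee. On input $X\in(\cB_d)^n$ it outputs weighted points in $\cB_d$. With probability at least $0.99$, the points of $X$ can be assigned to the output points so that
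\begin{enumerate}
\item every $x\in X$ is assigned to a point at distance at most $C\rho(x)$, and
\item the weight of each output point is within a factor $2$ of the number of points assigned to it.
\end{enumerate}
\end{theorem}

No single dataset is hard, since an algorithm may have it hard-wired. We therefore consider datasets that resemble the given one.

\begin{definition}[Rough Copy]\label{def:copy}
A dataset $X'\in(\cB_d)^n$ is a \emph{rough copy} of $X$ (for the parameter $g$) if for all $i,j\in[n]$,
\[
\big|\,2\norm{x'_i-x'_j}-\norm{x_i-x_j}\,\big|\ \le\ 0.1\cdot\max\{\norm{x_i-x_j},\,r(x_i)\}.
\]
\end{definition}

Thus a rough copy is a half-scale model of $X$, accurate to $10\%$ on all distances above the local radius. Passing to a rough copy does not increase any resolution (Claim~\ref{clm:basic}).

\begin{theorem}[Our lower bound]\label{thm:lower}
Assume \eqref{eq:range}, and let $g\in[n]$ satisfy $g\le L/(4\eps)$. For every $X\in(\cB_d)^n$ there is a random dataset $X'$ such that the following holds for every $(\eps,\delta)$-DP mechanism $\Mc$ that outputs at most $1/\delta$ points. With probability at least $1-4\delta^{1/4}$, $X'$ is a rough copy of $X$ and
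\[
\forall i\in[n]:\qquad \dist\big(x_i',\Mc(X')\big)\ \ge\ c\cdot\frac{\rho(x_i)-2^{1-n}}{\sqrt{\ln n}},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\paragraph{Two Examples.} Take $2\le g\le n$ and $n2^{-n}\le\gamma\le1$. If all pairwise distances equal $\gamma$ and $n\le gD$, then $\rho=\min\{2,\gamma gD/n\}$. Accuracy $\lambda\gamma<2$ then corresponds to $n=gD/\lambda$, which is the rate $\sqrt d/\lambda$ of \cite{PTU24}.

If the points are equally spaced on a segment of length $\gamma$ and $n\le g\sqrt D$, then $r=\Theta(g\gamma/n)$ and $\rho=\Theta(\min\{1,\gamma g^2D/n^2\})$. The same accuracy now corresponds to $n=\Theta(g\sqrt{D/\lambda})$, so the rate becomes $d^{1/4}/\sqrt\lambda$. Theorem~\ref{thm:upper} achieves it for equally spaced points on any curve of length $\gamma$, even one that spans many dimensions. Theorem~\ref{thm:lower} shows that the exponent $1/4$ is right for rough copies of the segment.

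\subsubsection{Application: The Trade-off for Clustering}

For $z\ge1$ and a set $S$ of centers, let $\COST_z(S;X):=\sum_{x\in X}\dist(x,S)^z$, and let $\OPT_{k,z}(X)$ be its minimum over sets of $k$ centers. The case $z=2$ is $k$-means.

\begin{definition}[\cite{PTU24}]
A mechanism $\Mc\colon(\cB_d)^n\to(\cB_d)^k$ is a \emph{$(\lambda,\xi,\beta)$-approximation} if for every $X$, with probability at least $\beta$, $\COST_z(\Mc(X);X)\le\lambda\cdot\OPT_{k,z}(X)+\xi$.
\end{definition}

\begin{fact}[Known bounds, simplified]
Fix $z$. There are $(\eps,\delta)$-DP algorithms with $\lambda=O(1)$ and $\xi=\tilde O(k\sqrt d/\eps)$ \cite{NCX21,DHS24,Dyn26}. Conversely \cite{PTU24}, let $k\ge2$ and $n\ge k+2\cdot40^{z/2}\xi$. A $(1,\frac{\beta}{4nk})$-DP $(\lambda,\xi,\beta)$-approximation has either $k\ge2^{\Omega(d/\lambda^{2/z})}\beta\lambda^{2/z}/d$ or $\xi=\Omega\big(k\sqrt d\,\lambda^{-1/z}/\log^{1.5}\frac{kd}{\beta\lambda^{2/z}}\big)$.
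\end{fact}

\begin{theorem}[The optimal trade-off]\label{thm:trade}
Assume \eqref{eq:range}, fix $z\ge1$, let $2\le k\le n$, and define
\[
\xi^*(\lambda):=\min\Big\{n,\ \frac k\eps\Big(L+\frac{\sqrt{dL}}{\lambda^{1/z}}\Big)\Big\}.
\]
\begin{enumerate}
\item There are a constant $\lambda_z$ and a polynomial-time $(\eps,\delta)$-DP algorithm whose $k$ centers, with probability at least $0.99$, have cost at most $\lambda\cdot\OPT_{k,z}(X)+O_z(\xi^*(\lambda))$ for all $\lambda\ge\lambda_z$ simultaneously.
\item For all $\lambda\ge1$ and $\beta>4\delta^{1/4}$, every $(\eps,\delta)$-DP $(\lambda,\xi,\beta)$-approximation has $\xi=\Omega(8^{-z}\xi^*(\lambda))$. This holds even if it may output $1/\delta$ centers.
\end{enumerate}
\end{theorem}

Hence the polynomial dependence on $k$, $d$ and $\lambda$ in \cite{PTU24} cannot be improved until $\lambda$ reaches $D^z$. Beyond that point the answer is $\Theta_z(\min\{n,kL/\eps\})$, which is independent of the dimension. In the range \eqref{eq:range}, their logarithmic loss becomes a gain of $\sqrt L$ and the exceptional case of large $k$ disappears. (Their theorem also covers parameters outside \eqref{eq:range}, such as some $\delta>n^{-2}$.) For $k$-means, optimizing over $\lambda$ shows that our algorithm has cost
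\[
O\Big(\OPT+\Big(\frac{k^2dL}{\eps^2}\cdot\OPT\Big)^{1/3}+\frac{kL}\eps\Big).
\]

\subsubsection{Application: Near Instance-Optimality}

Our algorithm also competes with mechanisms that are tailored to a given geometry.

\begin{corollary}\label{cor:inst}
Assume \eqref{eq:range}, $8C\eps\le1$ for the constant $C$ of Theorem~\ref{thm:upper}, and $g:=\lfloor L/(4\eps)\rfloor\le n$. Fix $z\ge1$ and $k\le n$. There is a polynomial-time $(8C\eps,\delta)$-DP algorithm $\mathsf A$ with $k$ centers for which the following holds. Let $X$ be any dataset, let $X'$ be as in Theorem~\ref{thm:lower}, and let $\Mc$ be any $(\eps,\delta)$-DP mechanism with $k$ centers. With probability at least $0.9$,
\[
\COST_z(\mathsf A(X');X')\le O_z\big((\ln n)^{z/2}\big)\cdot\COST_z(\Mc(X');X')+O_z(n2^{-n}).
\]
\end{corollary}

We do not close the $\sqrt{\ln n}$ gap between Theorems~\ref{thm:upper} and~\ref{thm:lower}, and we give no upper bound for $\lambda<\lambda_z$.

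\subsection{Related Work}

Private Euclidean clustering with a constant ratio was studied in \cite{KS18,GKM20,NCX21,DHS24}. The recent dynamic algorithm of \cite{Dyn26} has additive error $\tilde O(k\sqrt{dL}/\eps)$. These bounds contain polylogarithmic factors and do not improve with $\lambda$. To our knowledge, the optimal error was not known up to constants even for $\lambda=O(1)$.

Fingerprinting entered DP in \cite{BUV14}. It was recast as a correlation bound in \cite{DSSUV15} and applied to Gaussian data in \cite{KLSU19,Nar23}. Low-accuracy bounds for averaging appear in \cite{NME22,PTU24}. Gaining a factor $\sqrt L$ by moving records in groups is an idea of Steinke and Ullman \cite{SU16}.

Other work on easy high-dimensional inputs exploits linear structure \cite{SS21,Tsf24}, and \cite{GLSUZ26} proves limits on doing so. The resolution depends only on distances. Instance-optimality relative to a neighborhood of the input has been studied for other tasks and other neighborhoods, for example in \cite{AD20,FMST24}.

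Our algorithm borrows several components. Clustering after a random projection is standard \cite{GKM20,NCX21}, and greedy selection of separated balls follows Mettu and Plaxton \cite{MP03}. Making a greedy procedure private through a one-sided bound and subsampling is due to Ghazi et al.\ \cite{GKKMS24}. Our local averages are a variant of FriendlyCore \cite{TCKMS22}. We prove the versions of these components that we need.

\subsection{Paper Organization}

Section~\ref{sec:tech} outlines the proofs and Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:fp} proves the fingerprinting lemma. Sections~\ref{sec:lower} and~\ref{sec:upper} prove Theorems~\ref{thm:lower} and~\ref{thm:upper}, and Section~\ref{sec:app} derives the applications.

\section{Our Technique}\label{sec:tech}

\paragraph{Pooling.} Suppose that a region of diameter $s$ contains disjoint public cells, and cell $Q$ holds $m_Q$ points within a radius $R_Q$. The average of $Q$ has sensitivity about $R_Q/m_Q$, and each record affects one cell. If we combine these averages with weights $m_Q/R_Q$, the result has sensitivity about $1/\sum_Qm_Q/R_Q$. The Gaussian mechanism therefore has error $O(s)$ once $s\sum_Qm_Q/R_Q\ge\sqrt{dL}/\eps$. This is the condition in Definition~\ref{def:res}. We find the cells of all radii in a single pass and use disjoint pools, so the privacy budget is never divided among scales.

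\paragraph{Tracing Correlated Data.} Let $v_1,v_2,\dots$ be Gaussian vectors with covariance $K$ across indices, and let $w=K^{-1}v$. Then $w_a$ is independent of all the vectors except $v_a$. A private algorithm thus cannot output a direction that correlates with $w_a$. Since $v=Kw$, it also cannot output a direction that correlates strongly with $v_a$, unless row $a$ of $K$ is heavy.

To make a given dataset hard, we displace it at two scales. Groups of at most $g$ points receive independent displacements of size about $r$, and these serve as fingerprints. A smooth random field moves whole neighborhoods by about $\rho/\sqrt{\ln n}$. It hides their location, as padding and permuting do in \cite{PTU24}. The weight of a row of $K$ is then controlled by the same sum that governs pooling.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Datasets are treated as multisets, and $\norm\cdot$ is the Euclidean norm. A number is \emph{dyadic} if it is an integer power of $2$. For a centered real random variable, $\norm\cdot_{L^2}$ is its standard deviation. Running times count real arithmetic operations and samples from standard distributions. By \eqref{eq:range}, $L\ge2\ln n$, and both $L$ and $D$ exceed any constant we need.

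\begin{claim}\label{clm:basic}
The functions $r$ and $\rho$ are $1$-Lipschitz on $X$, and $r\le\rho\le2Dr$. If $X'$ is a rough copy of $X$, then $\rho_{X'}(x_i')\le\rho_X(x_i)$ for all $i$.
\end{claim}
\begin{proof}
Both Lipschitz bounds follow from $N(x,s)\subseteq N(y,s+\norm{x-y})$. We have $r\le\rho$ because $r\le2$. The set $N(x,r(x))$ has at least $g$ points, each with local radius at most $2r(x)$, so $s=2Dr(x)$ satisfies the condition of Definition~\ref{def:res}.

In a rough copy, $\norm{x_i'-x_j'}\le\max\{\norm{x_i-x_j},r(x_i)\}$. So for $s\ge r(x_i)$ the $s$-neighborhood of record $i$ can only grow. Hence local radii do not increase, and neither do resolutions.
\end{proof}

\subsection{Differential Privacy}

A mechanism $\Mc$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\Mc(X)\in T]\le e^\eps\Pr[\Mc(X')\in T]+\delta$ for all events $T$ and all $X,X'$ that differ in one record. We use post-processing, adaptive composition, and the following standard facts.

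\begin{fact}[Group privacy \cite{DR14}]\label{fact:group}
If $\Mc$ is $(\eps,\delta)$-DP and $X,X'$ differ in at most $h$ records, then $\Pr[\Mc(X)\in T]\le e^{h\eps}(\Pr[\Mc(X')\in T]+h\delta)$.
\end{fact}

\begin{fact}[Noise addition \cite{DR14,GDGK20}]\label{fact:noise}
Let $\eps<1$ and $\delta\le1/2$. A vector of $\ell_2$-sensitivity $\Delta$ becomes $(\eps,\delta)$-DP after adding Gaussian noise of standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\eps$ per coordinate. If only one coordinate can change, by at most $\Delta$, one may instead add truncated Laplace noise of magnitude at most $\Delta(1+\ln(1/\delta)/\eps)$ per coordinate.
\end{fact}

\subsection{Other Known Facts}

\begin{fact}[Gaussian norms]\label{fact:norm}
If $v\sim\cN(0,\nu^2I_d)$, then $0.8\nu\sqrt d\le\norm v\le2\nu\sqrt d$ except with probability $2e^{-d/100}$. Under \eqref{eq:range} this probability is at most $\delta^3$.
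\end{fact}

\begin{fact}[\cite{JL84}]\label{fact:jl}
For some $t=O(\log n)$ there is a random linear map $\pi\colon\R^d\to\R^t$ such that for any $n$ points, with probability at least $0.999$, all pairs satisfy $\norm{x-y}\le\norm{\pi x-\pi y}\le2\norm{x-y}$.
\end{fact}

\begin{fact}[\cite{MP03,GT08}]\label{fact:approx}
For fixed $z\ge1$, weighted $(k,z)$-clustering has a non-private polynomial-time $O_z(1)$-approximation whose centers are input points.
\end{fact}

\section{A Fingerprinting Lemma for Correlated Data}\label{sec:fp}

Let $\mathcal G$ be a family of disjoint nonempty subsets of $[n]$, called \emph{groups}, each of size at most $L/(4\eps)$. Let $K$ be a symmetric matrix indexed by $\mathcal G$ with $K\succeq\mathrm{diag}(\sigma_G^2)$, where all $\sigma_G>0$. Sample vectors $v_G\in\R^d$ by drawing each of the $d$ coordinates of $(v_G)_{G\in\mathcal G}$ independently from $\cN(0,K)$.

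Fix $\eta>0$ and $b_1,\dots,b_n\in\R^d$. Put $\hat x_i=b_i+\eta v_G$ for $i\in G$, and $\hat x_i=b_i$ if $i$ is in no group. Let $X'$ consist of the projections of the $\hat x_i$ onto $\cB_d$.

\begin{lemma}\label{lem:fp}
Assume \eqref{eq:range}, and suppose that
\begin{equation}\label{eq:row}
\forall G\in\mathcal G:\qquad\sum_{H\in\mathcal G}\frac{|K_{GH}|}{\sigma_H}\ \le\ \frac D{10}\sqrt{K_{GG}}.
\end{equation}
Let $\Mc$ be $(\eps,\delta)$-DP and output at most $1/\delta$ points. Then with probability at least $1-3\delta^{1/4}$, for all $G\in\mathcal G$ and $i\in G$,
\[
\dist(\hat x_i,\Mc(X'))\ge\tfrac12\eta\sqrt{dK_{GG}}.
\]
\end{lemma}
\begin{proof}
Define $w_H=\sum_G(K^{-1})_{HG}\,v_G$. In each coordinate, $w_H$ is uncorrelated with $v_G$ for $G\ne H$, and has variance $(K^{-1})_{HH}\le\sigma_H^{-2}$. As the vectors are jointly Gaussian, $w_H$ is independent of $(v_G)_{G\ne H}$.

Given an output of $\Mc$, let $U$ be the set of unit vectors $(y-b_i)/\norm{y-b_i}$, over all $i\in[n]$ and all output points $y\ne b_i$. Then $|U|\le n/\delta$. Let $E_H$ be the event that $|\langle u,w_H\rangle|>3\sqrt L/\sigma_H$ for some $u\in U$.

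Suppose first that $\Mc$ is run on the dataset built with $0$ in place of $v_H$. Its output is independent of $w_H$, so $E_H$ has probability at most $(n/\delta)\cdot2e^{-9L/2}=2n\delta^{7/2}$. That dataset differs from $X'$ in at most $|H|$ records. Applying Fact~\ref{fact:group} for each fixed value of the Gaussian vectors and averaging, we get that in the real run
\[
\Pr[E_H]\le\delta^{-1/4}\big(2n\delta^{7/2}+|H|\delta\big).
\]
Since $n\le\delta^{-1/2}$, these probabilities sum to at most $\delta^{-1/4}(2\delta^{5/2}+\delta^{1/2})\le2\delta^{1/4}$. By Fact~\ref{fact:norm}, except with probability $\delta$ we also have $\norm{v_G}\ge0.8\sqrt{dK_{GG}}$ for all $G$.

Assume that this holds and no $E_H$ occurs. As $v_G=\sum_HK_{GH}w_H$, condition \eqref{eq:row} gives, for every $u\in U$,
\[
|\langle u,v_G\rangle|\le3\sqrt L\sum_H\frac{|K_{GH}|}{\sigma_H}\le0.3\sqrt{dK_{GG}}.
\]
So $v_G$ is at distance at least $0.5\sqrt{dK_{GG}}$ from the origin and from every line $\R u$ with $u\in U$. For every output point $y$, the vector $(y-b_i)/\eta$ is zero or lies on such a line.
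\end{proof}

\section{Hard Copies of Every Dataset}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Fix $X$ and $g$.

\subsection{Groups}

\begin{claim}\label{clm:groups}
There is a partition of $X$ into groups $G$ of size at most $g$, with scales $\sigma_G\le2$ and \emph{witness sets} $W_G\subseteq X$ of size exactly $g$, such that:
\begin{enumerate}
\item $\sigma_G\le2r(x)$ for all $x\in G$, and $G\cup W_G$ has diameter at most $4\sigma_G$;
\item $\sum_{G:\,y\in W_G}1/\sigma_G\le8/r(y)$ for every $y\in X$.
\end{enumerate}
\end{claim}
\begin{proof}
For each dyadic $\sigma\le2$, consider the points with $\sigma/2<r(x)\le\sigma$. Choose a maximal subset of them with pairwise distances greater than $2\sigma$, and attach each of the points to a chosen point within distance $2\sigma$. Split the points attached to a chosen point $p$ into groups of size $g$ and at most one smaller group, all with scale $\sigma$. A full group is its own witness set. For the smaller group take any $g$ points of $N(p,\sigma)$. The first property is immediate.

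The balls of radius $\sigma$ around the chosen points are disjoint, so $y$ lies in at most two witness sets of scale $\sigma$. If it lies in one, then $r(y)\le2\sigma$ because $r$ is $1$-Lipschitz. The sum of $2/\sigma$ over dyadic $\sigma\ge r(y)/2$ is at most $8/r(y)$.
\end{proof}

\subsection{A Field Adapted to the Resolution}

Let $\tilde\rho=\max\{0,\rho-2^{1-n}\}$ and $q=C_1\sqrt{\ln n}$, for a large constant $C_1$. We glue Gaussian kernels across scales, as is common in metric embeddings.

\begin{claim}\label{clm:field}
There is a centered Gaussian process $(F(x))_{x\in X}$ with nonnegative covariances such that for all $x,y\in X$:
\begin{enumerate}
\item $\tilde\rho(x)/4\le\norm{F(x)}_{L^2}\le2\tilde\rho(x)$;
\item $\norm{F(x)-F(y)}_{L^2}\le4q\norm{x-y}$;
\item $\sum_{y'\in X}\Cov(F(x),F(y'))/r(y')\le10\,gD\,\tilde\rho(x)$.
\end{enumerate}
\end{claim}
\begin{proof}
For dyadic $a$, let $F_a$ be independent centered Gaussian processes with covariance $\exp(-q^2\norm{x-y}^2/a^2)$. Let $\theta_a(x)$ be the distance from $\tilde\rho(x)$ to $\R\setminus(a/2,2a)$, and set
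\[
F(x)=\sum_a\theta_a(x)F_a(x).
\]
Each $\theta_a$ is $1$-Lipschitz and at most $\min\{a,\tilde\rho\}$. At any $x$ at most two of them are nonzero, and the largest is at least $\tilde\rho(x)/4$. This gives the first property. Next, $\norm{F_a(x)-F_a(y)}_{L^2}^2\le2q^2\norm{x-y}^2/a^2$, so
\begin{align*}
\norm{F(x)-F(y)}_{L^2}&\le\Big(\sum_a(\theta_a(x)-\theta_a(y))^2\Big)^{1/2}+\Big(\sum_a\theta_a(y)^2\,\frac{2q^2\norm{x-y}^2}{a^2}\Big)^{1/2}\\
&\le(2+2q)\norm{x-y},
\end{align*}
which gives the second.

For the third we may assume $\tilde\rho(x)>0$, so that $s:=\rho(x)/2>2^{-n}$. If $\theta_a(x)\neq0$ then $a<2\rho(x)=4s$. Hence
\[
\Cov(F(x),F(y))\le2\tilde\rho(x)\rho(y)\exp\Big(-\frac{q^2\norm{x-y}^2}{16s^2}\Big).
\]
For $y\notin N(x,s)$ the exponential is at most $1/n$, and $\rho(y)/r(y)\le2D$. These points contribute at most $4D\tilde\rho(x)$ in total.

It remains to show that $\sum_{y\in N(x,s)}\rho(y)/r(y)\le3gD$. If $s<r(x)$, there are fewer than $g$ terms, each at most $2D$. If $s\ge r(x)$, then $\sum_{y\in N(x,s)}s/r(y)<gD$ by the minimality of $\rho(x)$, and each such $y$ has $\rho(y)\le\rho(x)+s=3s$.
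\end{proof}

\subsection{Proving Theorem~\ref{thm:lower}}

Let $\zeta_G$ be standard Gaussians, independent of each other and of $F$. Let $K$ be the covariance matrix of the variables
\[
V_G=\frac1{qg}\sum_{y\in W_G}F(y)+\sigma_G\zeta_G.
\]
Then $K\succeq\mathrm{diag}(\sigma_G^2)$ and $K$ has nonnegative entries. For every $x\in G\cup W_G$, the diameter bound in Claim~\ref{clm:groups} and the first two parts of Claim~\ref{clm:field} give
\begin{equation}\label{eq:var}
\norm{V_G-F(x)/q}_{L^2}\le17\sigma_G,\qquad\text{and hence}\qquad\frac{\tilde\rho(x)}{4q}\le\sqrt{K_{GG}}+17\sigma_G\le18\sqrt{K_{GG}}.
\end{equation}
Using the last part of each claim and then \eqref{eq:var},
\begin{align*}
\sum_H\frac{K_{GH}}{\sigma_H}&\le\sigma_G+\frac1{q^2g^2}\sum_{x\in W_G}\sum_{y\in X}\Cov(F(x),F(y))\cdot\frac8{r(y)}\\
&\le\sigma_G+\frac{80D}{q^2}\max_{x\in W_G}\tilde\rho(x)\ \le\ \Big(1+\frac{5760D}q\Big)\sqrt{K_{GG}}.
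\end{align*}
Since $C_1$ and $D$ are large, \eqref{eq:row} holds. Apply Lemma~\ref{lem:fp} with $b_i=x_i/2$ and $\eta=10^{-4}/\sqrt d$. By \eqref{eq:var}, with probability at least $1-3\delta^{1/4}$, every $\hat x_i$ is at distance $\Omega(\tilde\rho(x_i)/q)$ from the output.

We finally check the geometry. Let $x_i\in G$ and $x_j\in H$. By \eqref{eq:var} we have $\norm{V_G}_{L^2}\le40$ and
\[
\norm{V_G-V_H}_{L^2}\le34r(x_i)+34r(x_j)+4\norm{x_i-x_j}\le106\max\{\norm{x_i-x_j},r(x_i)\}.
\]
By Fact~\ref{fact:norm}, except with probability $n^2\delta^3\le\delta^{1/4}$, the norms of all $v_G$ and $v_G-v_H$ are at most $2\sqrt d$ times these bounds. In that case $\hat x_i\in\cB_d$, so $x_i'=\hat x_i$. Moreover $\norm{2(x_i'-x_j')-(x_i-x_j)}=2\eta\norm{v_G-v_H}$ is within the bound of Definition~\ref{def:copy}, so $X'$ is a rough copy. \qed

\section{The Pooling Algorithm}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}.

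\subsection{Stable Local Averages}

Fix $\Delta>0$. For a multiset $S\subset\R^d$ and $x\in S$, let $f_x$ count the points of $S$ within distance $\Delta$ of $x$, which we call its \emph{friends}. Define
\[
w_x=\max\{0,\ 2f_x/|S|-1\},\qquad W(S)=\sum_{x\in S}w_x,\qquad\mu(S)=\frac1{W(S)}\sum_{x\in S}w_xx,
\]
with $\mu(S)=0$ if $W(S)=0$. If $S$ has diameter at most $\Delta$, then $W(S)=|S|$ and $\mu(S)$ is its average.

\begin{claim}\label{clm:friend}
Let $S'$ be $S$ with one point added. Then $|W(S)-W(S')|\le3$. If both values are positive, then $\norm{\mu(S)-\mu(S')}\le6\Delta/W(S')$.
\end{claim}
\begin{proof}
Let $w'$ be the weights of $S'$, and give the new point weight $0$ in $w$. Each old weight changes by at most $2/(|S|+1)$, so $\norm{w-w'}_1\le3$.

A point with $w_x>0$ has at least $(|S|+1)/2$ friends in $S$, and a point with $w_x'>0$ has more than $|S'|/2$ friends in $S'$. So any point in the support of $w$ shares a friend with any point in either support. Both supports are therefore within $2\Delta$ of $\mu(S)$. The claim follows from $W(S')(\mu(S')-\mu(S))=\sum_x(w'_x-w_x)(x-\mu(S))$.
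\end{proof}

\subsection{The Algorithm}

For a large constant $C_2$, set
\[
\eps_0=\eps/8,\qquad\delta_0=\delta/12,\qquad p=\eps_0/2,\qquad\tau=\lceil C_2L\rceil,\qquad m=\tau/(4p).
\]
We take $C$ large enough that $g\ge8m$. With parameters $(\eps_0,\delta_0)$ and sensitivity at most $3$, the truncated noise of Fact~\ref{fact:noise} has magnitude at most $m/4$.

Let $t$ be as in Fact~\ref{fact:jl}. A \emph{candidate} is a closed ball $B\subset\R^t$ with dyadic radius $r_B\in[2^{-n},16]$ and center $c_B\in(r_B/\sqrt t)\mathbb Z^t$. Every point of $\R^t$ is within $r_B/2$ of this grid. By comparing volumes, a point lies in at most $(n+5)7^t=n^{O(1)}$ candidates, and these can be listed in polynomial time. Let $\varphi(0)=0$, and $\varphi(a)=\min\{1,2^{a-\tau}\}$ for $a\ge1$.

\begin{algo}\label{alg:pool}
Input: a dataset $X$. Ties are broken by fixed rules.
\begin{enumerate}
\item\label{st:sel} \emph{Balls.} Sample $\pi$ as in Fact~\ref{fact:jl}, and form $S$ by keeping each record independently with probability $p$. Scan the candidates by increasing radius. Skip $B$ if the ball of radius $2r_B$ around $c_B$ meets a previously selected ball. Otherwise select $B$ with probability $\varphi(a_B)$, where $a_B=|\{x\in S:\pi x\in B\}|$. Halt if nothing is selected.

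\item\label{st:cnt} \emph{Weights.} Assign each $x\in X$ to the selected ball that contains $\pi x$. If there is none, assign it to the selected ball that minimizes $\norm{\pi x-c_B}+r_B$. Let $\tilde n_B$ be the number of points assigned to $B$, plus truncated Laplace noise.

\item\label{st:cell} \emph{Cells.} A \emph{cell} is a pair $Q=(B,R)$, with $B$ selected and $R\in[r_B,256]$ dyadic. Its set $X_Q$ consists of the points $x$ assigned to $B$ for which $R$ is the least dyadic number that is at least $\max\{r_B,\norm{\pi x-c_B}\}$. The cell $(B,r_B)$ is the \emph{core} of $B$.

Compute $W(X_Q)$ and $\mu(X_Q)$ with $\Delta=2R$. Let $m_Q$ be $W(X_Q)$ plus truncated Laplace noise. \emph{Keep} $Q$ if $m_Q\ge m/2$, and halt if some core is not kept.

\item\label{st:pool} \emph{Pools.} For selected $B$ and $s\ge r_B$, let $P(B,s)$ be the set of kept cells $Q=(B',R)$ with $\norm{c_B-c_{B'}}+R\le s$, and let $A(B,s)$ be the sum of $m_Q/R$ over them. Let $s_B$ be the least $s\ge r_B$ with $s\cdot A(B,s)\ge gD$. Put $P_B=P(B,s_B)$ and $A_B=A(B,s_B)$.

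Scan the selected balls by increasing $s_B$. If $P_B$ shares a cell with the pool of an earlier \emph{leader}, then $B$ follows that leader. Otherwise $B$ becomes a leader and follows itself.

\item\label{st:gauss} \emph{Centers.} For each leader $B$, compute
\[
h_B=\frac1{A_B}\sum_{Q=(B',R)\in P_B}\frac{m_Q}R\,\mu(X_Q)+\cN(0,\nu_B^2I_d),\qquad\nu_B=\frac{48\sqrt{2\ln(1.25/\delta_0)}}{\eps_0A_B}.
\]
For each selected $B$, output the projection onto $\cB_d$ of its leader's point, with weight $\tilde n_B$.
\end{enumerate}
\end{algo}

Only candidates with $a_B\ge1$ need to be scanned, so the running time is polynomial.

\subsection{Privacy}

\begin{claim}\label{clm:priv}
Algorithm~\ref{alg:pool} is $(\eps,\delta)$-DP.
\end{claim}
\begin{proof}
Fix $\pi$, and treat $n$ as a public parameter. We show that each of Steps~\ref{st:sel}, \ref{st:cnt}, \ref{st:cell} and~\ref{st:gauss} is $(\eps_0,\delta_0)$-DP with respect to adding or removing one record $x$, given what was released before. Composition then gives $(4\eps_0,4\delta_0)$. A replacement is a removal followed by an addition, which gives $(8\eps_0,4(1+e^{4\eps_0})\delta_0)$, as required.

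Step~\ref{st:sel} releases only the selected balls. Given $S$, the probability of a feasible selection is the product of $\varphi(a_B)$ over its balls and of $1-\varphi(a_B)$ over the other candidates that it does not cause to be skipped. Now add $x$ to $S$. Factors of the second kind do not increase. The selected balls are disjoint, so at most one factor of the first kind changes, and it at most doubles unless $a_B$ was $0$. The probability of selecting a ball whose only sampled point is $x$ is at most $(n+5)7^t\,2^{1-\tau}\le\delta_0$.

Fix an event. Let $\alpha$ be its probability when $x$ is absent from the dataset, and $\alpha^+$ its probability when $x$ is present and sampled. We have shown that $\alpha^+\le2\alpha+\delta_0$. When $x$ is present the event has probability $(1-p)\alpha+p\alpha^+$, which lies between $(1-p)\alpha$ and $(1+p)\alpha+\delta_0$. So Step~\ref{st:sel} is $(\eps_0,\delta_0)$-DP.

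Given the selected balls, the ball and the cell of a record depend only on that record. Hence one count in Step~\ref{st:cnt} changes by $1$, and at most one value $W(X_Q)$ in Step~\ref{st:cell} changes, by at most $3$. Fact~\ref{fact:noise} applies to both steps. Step~\ref{st:pool} is post-processing.

For Step~\ref{st:gauss}, fix released values that are possible under at least one of the two datasets. For a kept cell $Q=(B,R)$, both datasets have $W(X_Q)\ge m_Q-m/4-3\ge m_Q/4$. By Claim~\ref{clm:friend}, $\mu(X_Q)$ moves by at most $48R/m_Q$. The leaders' pools are disjoint, so at most one pooled average changes, by at most $48/A_B$. Fact~\ref{fact:noise} applies again.
\end{proof}

\subsection{Accuracy}

At most $n^{O(1)}$ candidates contain a projected data point. By Chernoff's bound, a candidate with at least $8m$ points has $a_B\ge\tau$, and one with fewer than $m$ points has $a_B\le\tau/2$, each except with probability $e^{-\tau/12}$. A candidate with $a_B\le\tau/2$ is selected with probability at most $2^{-\tau/2}$. Recall that $\tau\ge2C_2\ln n$. Together with Facts~\ref{fact:norm} and~\ref{fact:jl}, this shows that the following all hold with probability at least $0.99$:
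\begin{itemize}
\item $\pi$ satisfies the bounds of Fact~\ref{fact:jl} on $X$;
\item every selected ball contains at least $m$ projected points;
\item every candidate that contains at least $g$ projected points is selected or skipped;
\item the Gaussian noise of each leader $B$ has norm at most $2\nu_B\sqrt d$.
\end{itemize}
Assume these events. Each $X_{(B,R)}$ has diameter at most $2R$, so $W(X_Q)=|X_Q|$. Every core has $m_Q\ge3m/4$ and is kept. Every kept cell is nonempty and has $|X_Q|\le1.5m_Q$, and every other cell has $|X_Q|<3m/4$.

\begin{claim}\label{clm:cell}
Every $x\in X$ belongs to a cell $(B,R)$ with $\max\{r_B,\norm{\pi x-c_B}\}\le36r(x)$ and $R\le72r(x)$.
\end{claim}
\begin{proof}
Take a dyadic $a\in[4r(x),8r(x))$ and a candidate of radius $a$ whose center is within $a/2$ of $\pi x$. It contains the projection of $N(x,r(x))$, so it is selected or skipped. In either case some selected $B'$ has $r_{B'}\le a$ and $\norm{\pi x-c_{B'}}\le3.5a$. Thus $\norm{\pi x-c_{B'}}+r_{B'}\le36r(x)$.

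This gives the first bound if $\pi x$ lies in no selected ball. Suppose instead that $\pi x$ lies in a selected ball $B$ with $r_B>36r(x)$. Then $B'$ was selected before $B$ and $\norm{c_B-c_{B'}}<2r_B$, so $B$ would have been skipped, a contradiction. Finally $R\le72r(x)\le144$, so the cell exists.
\end{proof}

\begin{claim}\label{clm:pool}
If $x$ is assigned to $B$ and $\rho(x)<2$, then $s_B\le254\rho(x)$.
\end{claim}
\begin{proof}
Let $s=\rho(x)$. Each $y\in N(x,s)$ has $r(y)\le2s$. By Claim~\ref{clm:cell}, its cell $(B',R)$ satisfies
\[
\norm{c_B-c_{B'}}+R\le(36s+2s+72s)+144s=254s.
\]
So $P(B,254s)$ contains the core of $B'$, and it contains $(B',R)$ if that cell is kept. Over the cells of $B'$ that are not kept, the sum of $|X_Q|/R$ is at most $(3m/4)/r_{B'}$, which is at most the contribution of the core of $B'$ to $A(B,254s)$. Summing over the cells $Q=(B',R)$ that meet $N(x,s)$, we get
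\[
\frac{gD}s\le\sum_{y\in N(x,s)}\frac1{r(y)}\le72\sum_Q\frac{|X_Q|}R\le72\cdot2.5\cdot A(B,254s).
\]
Since $254s\ge r_B$, the value $254s$ meets the condition that defines $s_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Privacy is Claim~\ref{clm:priv}. For accuracy we use the assignment of Step~\ref{st:cnt}. At least $m$ points are assigned to each ball and the noise is at most $m/4$, so the weights are as required.

Let $x$ be assigned to $B$, and let $B^*$ be the leader of $B$. If $\rho(x)=2$, the distance bound holds because the output lies in $\cB_d$, so assume $\rho(x)<2$. We have $s_{B^*}\le s_B$, and the two pools share a cell, so $\norm{c_B-c_{B^*}}\le2s_B$. Hence every point $y$ in a cell of $P_{B^*}$ satisfies
\[
\norm{x-y}\le\norm{\pi x-\pi y}\le36r(x)+3s_B.
\]
The pooled average is a convex combination of such points. Since $A_{B^*}\ge gD/s_{B^*}$ and $gD\ge\sqrt{dL}/\eps$, the noise has norm $O(\sqrt{dL}/(\eps A_{B^*}))=O(s_B)$. By Claim~\ref{clm:pool}, $\norm{x-h_{B^*}}=O(\rho(x))$. Projecting onto $\cB_d$ does not increase this distance.
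\end{proof}

\section{Applications}\label{sec:app}

\subsection{From Resolution to Clustering}

\begin{claim}\label{clm:cluster}
Run the algorithm of Fact~\ref{fact:approx} on the output of Theorem~\ref{thm:upper}. With probability at least $0.99$, the resulting centers have cost $O_z\big(\OPT_{k,z}(X)+\sum_{x\in X}\rho(x)^z\big)$ on $X$.
\end{claim}
\begin{proof}
Let $Y$ be obtained by moving each $x\in X$ to its assigned point, and put $\Phi=\sum_x(C\rho(x))^z$. For every set $S$ of centers, $\COST_z(S;X)\le2^{z-1}(\COST_z(S;Y)+\Phi)$, and the same holds with $X$ and $Y$ exchanged. The weighted cost of $S$ on the output is within a factor $2$ of $\COST_z(S;Y)$. So the computed centers are an $O_z(1)$-approximation for $Y$, and $\OPT_{k,z}(Y)\le2^{z-1}(\OPT_{k,z}(X)+\Phi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inst}]
Since $g\ge L/(8\eps)$, we may let $\mathsf A$ be the algorithm of Claim~\ref{clm:cluster} with this $g$ and privacy parameter $8C\eps$. With probability at least $0.99-4\delta^{1/4}\ge0.9$, it succeeds on $X'$ and the event of Theorem~\ref{thm:lower} holds. By Claim~\ref{clm:basic}, its cost is then $O_z(\OPT_{k,z}(X')+\sum_i\rho_X(x_i)^z)$. The cost of $\Mc$ is at least $\OPT_{k,z}(X')$, and also at least $\sum_i(c\tilde\rho(x_i)/\sqrt{\ln n})^z$. The corollary follows from $\rho\le\tilde\rho+2^{1-n}$.
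\end{proof}

\subsection{The Trade-off: Upper Bound}

\begin{claim}\label{clm:sum}
For every $\Lambda\ge1$,
\[
\sum_{x\in X}\rho(x)^z\le O(4^z)\cdot\big(\Lambda^z\,\OPT_{k,z}(X)+kg(1+D/\Lambda)\big).
\]
\end{claim}
\begin{proof}
The case $\Lambda>D$ follows from the case $\Lambda=D$, so assume $\Lambda\le D\le2^{n/2}$. Let $S^*$ be an optimal set of centers and let $T=g(1+D/\Lambda)$. Fix a dyadic $s\in[2^{-n/2},1]$, and note that $s/\Lambda\ge2^{-n}$.

Suppose that a ball of radius $s/\Lambda$ around a center in $S^*$ contains at least $T$ data points, and let $x$ be one of them. All these points have local radius at most $2s/\Lambda$ and lie in $N(x,2s)$. So $\sum_{y\in N(x,2s)}2s/r(y)\ge\Lambda T\ge gD$, and therefore $\rho(x)\le2s$. It follows that
\[
|\{x:\rho(x)>2s\}|\le kT+|\{x:\Lambda\cdot\dist(x,S^*)>s\}|.
\]
Every $x$ has either $\rho(x)\le4\cdot2^{-n/2}$ or $2s<\rho(x)\le4s$ for one of these $s$. Multiply the last inequality by $(4s)^z$ and sum the geometric series over $s$. Using $n2^{-n/2}\le2$, we obtain $\sum_x\rho(x)^z\le2\cdot4^z(1+kT+\Lambda^z\OPT_{k,z}(X))$.
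\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}, part 1]
Any centers in $\cB_d$ have cost at most $2^zn$. This accounts for the term $n$ in $\xi^*$, and it settles the case $g:=\lceil CL/\eps\rceil>n$, in which we output fixed centers.

Otherwise use the algorithm of Claim~\ref{clm:cluster}. When it succeeds, Claim~\ref{clm:sum} bounds its cost by $\lambda_z\big(\Lambda^z\OPT_{k,z}(X)+kg(1+D/\Lambda)\big)$ for all $\Lambda\ge1$, where $\lambda_z$ depends only on $z$. Take $\Lambda=(\lambda/\lambda_z)^{1/z}$.
\end{proof}

\subsection{The Trade-off: Lower Bound}

Here we apply Lemma~\ref{lem:fp} directly, which avoids the loss of $\sqrt{\ln n}$.

\begin{proof}[Proof of Theorem~\ref{thm:trade}, part 2]
Let $g=\lfloor L/(4\eps)\rfloor$, $\eta=1/(4\sqrt d)$, and $b_i=0$ for all $i$. We use two instances. In both, the records outside the groups are at the origin, and one center serves them at no cost.

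\emph{First instance.} Split $n_1=\min\{n,(k-1)g\}$ records into at most $k-1$ groups of size at most $g$. Take $K=I$ and $\sigma_G=1$, so \eqref{eq:row} holds because $D\ge10$. Here $\OPT_{k,z}(X')=0$. By Lemma~\ref{lem:fp} and Fact~\ref{fact:norm}, with probability at least $1-4\delta^{1/4}$ all $\hat x_i$ lie in $\cB_d$ and the output has cost at least $8^{-z}n_1$. Since $\beta>4\delta^{1/4}$, this event intersects the event that the mechanism succeeds. Hence $\xi\ge8^{-z}n_1$.

\emph{Second instance.} Let $\sigma=1/(32\lambda^{1/z})$ and $\ell=\lfloor\sigma D/20\rfloor$. If $\ell=0$, then $D/\lambda^{1/z}<640$ and the first instance suffices. Otherwise split $n_2=\min\{n,(k-1)\ell g\}$ records into at most $k-1$ clusters, each made of at most $\ell$ groups of size at most $g$. For a group $G$ in cluster $j$, let $v_G=\mu_j+\sigma\zeta_G$, where all $\mu_j,\zeta_G\sim\cN(0,I_d)$ are independent. Then $K\succeq\sigma^2I$, $K_{GG}\ge1$, and
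\[
\sum_H\frac{|K_{GH}|}\sigma\le\frac{\ell+\sigma^2}\sigma\le\frac D{10},
\]
so \eqref{eq:row} holds.

With probability at least $1-4\delta^{1/4}$, the conclusion of Lemma~\ref{lem:fp} holds and all $\mu_j,\zeta_G$ have norm at most $2\sqrt d$. Then all $\hat x_i$ lie in $\cB_d$, and the output has cost at least $8^{-z}n_2$. The centers $\eta\mu_j$ and $0$ show that $\lambda\cdot\OPT_{k,z}(X')\le\lambda(\sigma/2)^zn_2=64^{-z}n_2$. As before, $\xi\ge8^{-z}n_2/2$.

Since $g=\Omega(L/\eps)$ and $\ell g=\Omega(\sqrt{dL}/(\eps\lambda^{1/z}))$, we have $\max\{n_1,n_2\}=\Omega(\xi^*(\lambda))$.
\end{proof}

\end{document}
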